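# The Smallest Search Space for the Capacity-C Torch Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the torch problem, $N$ people, numbered in order of speed, must cross a bridge of capacity $C$ using one torch. Backhouse and Truong solve the problem by shrinking the search space to the "ordered" bags of forward trips. We determine how much further any such reduction can go, when the reduced space may depend on $N$ and $C$ but not on the crossing times.

For every ordered bag, we construct distinct positive crossing times for which it is optimal. We describe ordered bags by pairs of integer partitions, and show that a bag is indispensable exactly when its second partition is a vertex of a partition polytope. This gives an exact formula for the size of the smallest search space. For fixed $C$ the size is $\Theta(N^{C-1})$, against $\Theta(N^{2C-3})$ ordered bags. For the worst capacity it is $\exp((\kappa+o(1))N^{1/3})$, with an explicit constant $\kappa\approx2.23$. If a time within a factor $1+\varepsilon$ of the optimum is acceptable, the worst-case size over all $N$ and $C$ is finite, and is $\exp(\Theta(\varepsilon^{-1/3}))$ as $\varepsilon\to0$.

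&nbsp;

The problem we study is the following.

> A group of $N$ people has to get over a bridge at night. Each crossing is made by at most $C$ people, who must carry the group's only torch. Person $j$ needs time $t_j$, where $0\le t_1\le\dots\le t_N$, and a party moves at the pace of its slowest member.
>
> Knowing $N$ and $C$ but not the times, draw up a list of schedules that is certain to include a fastest one. How short can the list be?

The known solutions of the torch problem begin by drawing up such a list. For the familiar puzzle with four people and capacity two, the list has two entries: the two slowest people cross together, or each is escorted by the fastest. Rote [Rot02] gave a list of $\lfloor N/2\rfloor$ schedules for capacity two. For general capacity, Backhouse [Bac08] and Backhouse and Truong [BT15] showed that it suffices to consider the *ordered bags* of forward trips. Their quadratic-time algorithms rest on this theorem.

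One might hope that more exchange arguments would cut the list down to something like Rote's. We show that they cannot. Let $V(N,C)$ be the length of the shortest list, and $W(N,C)$ the number of ordered bags. We give exact formulae for both, with the following consequences.

| | Ordered bags, $W$ | Shortest list, $V$ |
|---|---|---|
| $C=2$ | $\lfloor N/2\rfloor$ | $\lfloor N/2\rfloor$ |
| $C$ fixed | $\Theta(N^{2C-3})$ | $\Theta(N^{C-1})$ |
| maximum over $C$ | $\exp((2^{2/3}\kappa+o(1))N^{1/3})$ | $\exp((\kappa+o(1))N^{1/3})$ |

So the search space of [BT15] can be made much smaller, but it cannot be made polynomial in $N$ when the capacity is unrestricted. Approximation changes the picture. To come within a factor $1+\varepsilon$ of the optimum, $\exp(O(\varepsilon^{-1/3}))$ schedules suffice whatever $N$ and $C$ may be. For suitable $N$ and $C$, this is best possible apart from the constant in the exponent.

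Our lower bounds use prices, in the sense of linear-programming duality. Thang and Sayson [TS26] used such prices to solve the case $C=3$, $t_j=j$. We run the method backwards: we start from a bag, choose the prices, and derive the crossing times from them. Small sets of solutions that serve a whole class of objectives have been studied for other problems under the name of *portfolios* [GMS23]. We know of no earlier determination of their size for the torch problem with $C\ge3$.

Throughout, we assume that $2\le C<N$. We call person $i$ *faster* than person $j$ when $i<j$, even if their times are equal.

## 1 Outline Argument

### 1.1 Sufficient Search Spaces

An *instance* is a vector $t$ with $0\le t_1\le\dots\le t_N$. It is *strict* if all these inequalities are strict. A *trip* is a non-empty set $T$ of at most $C$ people. Its *leader*, $\operatorname{lead}T$, is its highest-numbered member, and it takes time $t_{\operatorname{lead}T}$.

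A *schedule* is a sequence of trips, alternately forward and return, that legally takes everyone across. Its time is a linear function of $t$. We write $\mathrm{opt}$ for the least time of a schedule.

**Definition 1 (Sufficient)** A set of schedules is *$\varepsilon$-sufficient* if, for every instance, it contains a schedule of time at most $(1+\varepsilon)\,\mathrm{opt}$. The least size of such a set is $V_\varepsilon(N,C)$, and $V(N,C)=V_0(N,C)$. □

The schedules in the set may have any form. A lower bound on $V$ therefore applies to every reduction of the search space that is independent of the times.

### 1.2 Regular and Ordered Bags

Let $F$ be a bag (multiset) of trips, and let $f_j$ be the number of its trips that contain person $j$. The bag is *regular* if every trip has at least two members, every $f_j$ is at least 1, and

$$\sum_{T\in F}(|T|-1)=N-1. \tag{2}$$

Equation (2) is equivalent to $|F|=1+\sum_j(f_j-1)$. There are only finitely many regular bags. The time of $F$ is

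$$\mathrm{time}(F)=\sum_{T\in F}t_{\operatorname{lead}T}+\sum_j(f_j-1)\,t_j. \tag{3}$$

We rely on one result about the torch problem.

**Theorem 4** ([BT15, theorems 11, 30 and 36]) Every regular bag $F$ is the bag of forward trips of a schedule in which each return is made by one person. That schedule takes $\mathrm{time}(F)$ in every instance. Moreover, $\mathrm{opt}$ is the least time of a regular bag. □

We may therefore treat regular bags as schedules.

Person $j$ is a *nomad* of $F$ if $f_j>1$, and a *settler* otherwise. A trip is *pure* if it has only settlers, *nomadic* if it has only nomads, and *mixed* otherwise. It is *full* if it has $C$ members. Since $C<N$, a regular bag has at least two trips, and hence at least one nomad.

**Definition 5 (Ordered)** ([BT15, definition 37]) A regular bag is *ordered* if the following hold.

(a) The nomads of each trip are $\{1..i\}$ for some $i\ge0$.

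(b) If $x<y$ are settlers, the leader of $x$'s trip is at most the leader of $y$'s trip.

(c) All pure and mixed trips are full, except perhaps the mixed trip with the fastest leader.

(d) As the leader gets slower, the number of settlers in a trip does not decrease. Among non-nomadic trips, the number of nomads does not increase.

(e) A mixed trip that is not full contains every nomad. □

### 1.3 Outline Steps

The argument has four steps.

1. Section 2 encodes ordered bags by pairs of partitions. It also shows that no other regular bag is optimal in a strict instance.
2. Section 3 constructs an instance for each ordered bag. Theorem 18 then identifies the smallest search space.
3. Section 4 estimates the size of that space (theorem 22).
4. Section 5 proves matching lower and upper bounds for approximate solutions (theorem 29).

### 1.4 Terminology

A *partition* $\alpha$ is a finite bag of positive integers, called its *parts*. Their sum is $|\alpha|$. We write $p(e,r)$ for the number of partitions of $e$ with all parts at most $r$; in particular, $p(0,r)=1$.

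Identify such a partition with its vector of multiplicities in $\mathbb R^r$. The *partition polytope* $K(e,r)$ is the convex hull of these vectors, and $v(e,r)$ is its number of vertices. It is a face of the polytope of all partitions of $e$, introduced by Shlyk [Shl05].

For an instance $t$ we put $t_0=0$, $w_a=t_{a+1}-t_a$ and $P_i=t_1+\dots+t_i$.

## 2 Ordered Bags Versus Pairs of Partitions

This section replaces the five conditions of definition 5 by one equation.

**Definition 6 (Code)** A *code* is a triple $(\alpha,\beta,r)$, where $1\le r\le C-1$, the partitions $\alpha$ and $\beta$ have all parts at most $r$, and

$$(C-1)|\alpha|+C|\beta|+r=N-1. \tag{7}$$

The code is *extreme* if $\beta$ is a vertex of $K(|\beta|,r)$. □

A code determines a bag as follows. Let $m=|\alpha|+|\beta|$, which is positive because $C<N$. List the parts of $\alpha$ in increasing order, and put zeros in front to obtain a sequence $i_1\le\dots\le i_m$. For $1\le k\le m+1$, let

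$$n_k=N-(k-1)C+i_1+\dots+i_{k-1}. \tag{8}$$

By (7), $n_{m+1}=r+1$. The *blocks* $B_k=\{n_{k+1}+1\,..\,n_k\}$, for $1\le k\le m$, thus divide up $\{r+2..N\}$, and $|B_k|=C-i_k$. The bag $F(\alpha,\beta,r)$ consists of

- the full trips $T_k=\{1..i_k\}\cup B_k$, for $1\le k\le m$;
- the trip $\{1..r+1\}$;
- a trip $\{1..b+1\}$ for each part $b$ of $\beta$.

This bag is regular, because the left side of (2) is $m(C-1)+r+|\beta|=N-1$. Its time is

$$\sum_{k=1}^m t_{n_k}+t_{r+1}+\sum_{i\in\alpha}P_i+\sum_{b\in\beta}(P_{b+1}+t_{b+1}). \tag{9}$$

Call a trip *outer* if its leader exceeds $C$, and *inner* otherwise. Since $n_m=r+1+C-i_m>C$, the outer trips of $F(\alpha,\beta,r)$ are exactly the $T_k$.

**Lemma 10** The map $(\alpha,\beta,r)\mapsto F(\alpha,\beta,r)$ is a bijection from codes to ordered bags.

**Proof** The nomads of $F(\alpha,\beta,r)$ are $\{1..\nu\}$ for some $\nu$ with $i_m\le\nu\le r+1$. The non-nomadic trips are the $T_k$ and, if $\nu\le r$, the trip $\{1..r+1\}$. The latter has all $\nu$ nomads and $r+1-\nu\le C-i_m$ settlers. Properties (a) to (e) follow. The inner trips determine $r$ and $\beta$, and the outer trips then determine $\alpha$. So the map is injective.

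Now let $F$ be ordered. By (a), its nomads are $\{1..\nu\}$ for some $\nu\le C$, and its nomadic trips are initial segments of $\{1..N\}$. By (b), the settlers of each trip are consecutive.

A non-nomadic trip that is not full is, by (c) and (d), the fastest non-nomadic trip. By (e), it is then an initial segment. It follows that all outer trips are full and all inner trips are initial segments.

Some inner trip contains person $\nu$. Indeed, if an outer trip contains $\nu$ then, by (d), so does the fastest non-nomadic trip. That trip is then an initial segment, and so is inner.

Let $\{1..r+1\}$ be a largest inner trip, so that $\nu\le r+1$. Let $\beta$ have a part $|T|-1$ for each other inner trip $T$. The settlers of the outer trips divide $\{r+2..N\}$ into intervals. Let $i_1\le\dots\le i_m$ be the numbers of nomads in these trips, slowest trip first, and let $\alpha$ consist of the non-zero $i_k$. The fastest outer leader is $r+1+C-i_m>C$, so $i_m\le r$.

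Counting people gives $N-1=r+mC-|\alpha|$, and (2) gives $N-1=m(C-1)+r+|\beta|$. Hence $m=|\alpha|+|\beta|$, equation (7) holds, and $F=F(\alpha,\beta,r)$. □

Theorem 38 of [BT15] says that *some* optimal bag is ordered. The next lemma uses exchanges of the same kind, arranged so that each saves time in a strict instance.

**Lemma 11** In a strict instance, every optimal regular bag is ordered.

**Proof** Each change below preserves (2) and strictly reduces the time, so it cannot be available in an optimal bag. If a change leaves a trip with one member, that member also belongs to another trip, and we discard the one-person trip.

Suppose a trip contains a nomad $j$ but omits some $i<j$. Replacing $j$ by $i$ saves at least $t_j-t_i$. So every trip containing a nomad $j$ contains $\{1..j\}$. This proves (a). Let the nomads be $\{1..\nu\}$.

Suppose settlers $x<y$ violate (b). Exchange $x$ with the leader of $y$'s trip. That trip becomes faster, and the other keeps its leader. This proves (b).

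Suppose a pure trip is not full. Then $\nu\ge2$, since otherwise (2) would give $f_1=|F|$. Add person 1 to the pure trip and remove person $\nu$ from some trip. This saves at least $t_\nu-t_1$. So pure trips are full.

Next, let $T$ and $U$ be non-nomadic, with $\operatorname{lead}T<\operatorname{lead}U$.

- If $U$ has more nomads than $T$, exchange its slowest nomad with the leader of $T$.
- If $U$ is not full, move the leader of $T$ into $U$. Should this leave one person in $T$, then $T$ was not full and so was mixed; the remaining person is a nomad.

In both cases $T$ becomes faster and $U$ keeps its leader. So $U$ is full and has no more nomads than $T$. This proves (c) and (d).

Finally, suppose a non-full mixed trip $T$ omits $\nu$. It is the fastest non-nomadic trip, so by (d) person $\nu$ occurs only in nomadic trips. Move $\nu$ from one of these to $T$. The nomadic trip becomes faster and $T$ keeps its leader. This proves (e). □

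## 3 Constructing an Instance for a Given Bag

We now prove the converse of lemma 11. Section 3.1 gives a certificate of optimality, section 3.2 builds an instance around such a certificate, and section 3.3 draws the conclusions.

### 3.1 Prices

**Definition 12 (Prices)** *Prices* for an instance are non-negative numbers $y_1,\dots,y_N$ and a number $\lambda$ with two properties. First, $y_j+t_j\ge\lambda$ for every person $j$. Second, every trip $T$ has non-negative *slack*

$$\sigma(T)=t_{\operatorname{lead}T}+\lambda-y(T),\qquad\text{where } y(T)=\sum_{j\in T}y_j.$$

The *value* of the prices is $\Lambda=y_1+\dots+y_N-\lambda$. □

The following lemma is the duality argument of [TS26, section 3.2], stated for arbitrary times and capacity.

**Lemma 13** Given prices, the time of any schedule is at least $\Lambda$ plus the total slack of its forward trips. For a regular bag $F$,

$$\mathrm{time}(F)=\Lambda+\sum_{T\in F}\sigma(T)+\sum_j(f_j-1)(y_j+t_j-\lambda). \tag{14}$$

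**Proof** Let $T$ range over the forward trips and $R$ over the returns. Then

$$
\begin{array}{cl}
&\sum_T t_{\operatorname{lead}T}+\sum_R t_{\operatorname{lead}R}\\
\ge&\quad\{\ \text{definition of slack; }\ t_{\operatorname{lead}R}\ge\lambda-y_{\operatorname{lead}R}\ge\lambda-y(R)\ \}\\
&\sum_T(\sigma(T)+y(T)-\lambda)+\sum_R(\lambda-y(R))\\
=&\quad\{\ \text{forward trips exceed returns by one, in total and for each person}\ \}\\
&\Lambda+\sum_T\sigma(T).
\end{array}
$$

A return by person $j$ alone exceeds the estimate used here by $y_j+t_j-\lambda$. With theorem 4, this gives (14). □

### 3.2 Choosing the Crossing Times

Fix a code $(\alpha,\beta,r)$ and put $n=r+1$. We price the people in block $B_k$ so that exactly $i_k$ of the fastest $n$ people are worth more than they are.

Choose numbers $y_1>\dots>y_n>0$ such that $y_1<2y_2$ and $y_j\le2y_{j+1}$ for all $j<n$. Write $Y_j=y_1+\dots+y_j$, and put

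$$\lambda=(Y_n+y_n)/2,\qquad t_j=\lambda-y_j\quad(1\le j\le n).$$

Next choose $\mu_1\ge\dots\ge\mu_m$ with $y_{i_k+1}<\mu_k<y_{i_k}$, reading $y_0$ as $\infty$. This is possible, even with distinct $\mu_k$, because $i_1\le\dots\le i_m<n$. Give every person in $B_k$ the price $\mu_k$ and the crossing time

$$\tau_k=Y_{i_k}+(C-i_k)\mu_k-\lambda.$$

**Lemma 15** The construction yields an instance with prices. More precisely:

(a) $0<t_1<\dots<t_n<\tau_m\le\dots\le\tau_1$, and the $\tau_k$ are distinct if the $\mu_k$ are.

(b) $y_j+t_j=\lambda$ for $j\le n$, and $y_j+t_j>\lambda$ for $j>n$.

(c) A trip with leader $j\le n$ has slack at least $2\lambda-Y_j-y_j$, with equality exactly for $\{1..j\}$. This bound is non-negative, and is zero when $j=n$.

(d) A trip $T$ with leader in $B_k$ has slack

$$\sigma(T)=\sum_{j\le i_k,\ j\notin T}(y_j-\mu_k)+\sum_{j>i_k,\ j\in T}(\mu_k-y_j)+(C-|T|)\mu_k, \tag{16}$$

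in which every term is non-negative. In particular, $\sigma(T_k)=0$.

**Proof** From $j$ to $j+1$, the quantity $Y_j+y_j$ changes by $2y_{j+1}-y_j$. This change is non-negative, and is positive for $j=1$. Hence $Y_j+y_j\le2\lambda$ and $y_1<\lambda$. As all prices are positive, (c) follows, and so does $0<t_1<\dots<t_n$.

By the choice of $\mu_k$,

$$\tau_k+\lambda=\sum_{j=1}^n\max(y_j,\mu_k)+(C-n)\mu_k.$$

For $\mu_k>y_n$, the right side is strictly increasing in $\mu_k$ and exceeds $Y_n=t_n+\lambda$. This proves (a). Also $\mu_k+\tau_k>y_n+t_n=\lambda$, which proves (b).

Equation (16) is the definition of slack, rearranged. The terms of the first sum are positive. A person in the second sum belongs to $\{i_k+1..n\}$ or to a block $B_\ell$ with $\ell\ge k$, and so has price at most $\mu_k$. □

### 3.3 The Indispensable Bags

If the prices halve from person 2 onwards, all the trips $\{1..j\}$ with $2\le j\le n$ have slack zero at once.

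**Lemma 17** For every code $(\alpha,\beta,r)$, there is a strict instance whose optimal regular bags are exactly the bags $F(\alpha,\beta',r)$, where $\beta'$ ranges over the partitions of $|\beta|$ with parts at most $r$.

**Proof** Apply the construction with $y_1=4$, with $y_j=12/2^j$ for $2\le j\le n$, and with distinct $\mu_k$. Then $\lambda=5$, and $Y_j+y_j=10$ for $2\le j\le n$.

By (16), a trip of slack zero with leader in $B_k$ is full, contains $\{1..i_k\}$, and has all its other members in $B_k$. It is therefore $T_k$. So the trips of slack zero are the $T_k$ and the segments $\{1..j\}$ with $2\le j\le n$.

By (14), each $F(\alpha,\beta',r)$ takes time $\Lambda$, and so is optimal. Conversely, an optimal regular bag uses only trips of slack zero and has no nomad beyond $n$. It thus contains each $T_k$ exactly once. It also contains $\{1..n\}$, because no other trip of slack zero carries person $n$. By (2), its remaining trips correspond to a partition of $|\beta|$.

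The only ties between crossing times are within blocks. Break them by slightly lowering the times of the non-leaders. These times do not occur in (9). For a small enough change, the finitely many other regular bags remain non-optimal. □

**Theorem 18** Let $2\le C<N$.

(a) A regular bag is optimal in some strict instance if and only if it is ordered.

(b) A regular bag is the only optimal regular bag in some strict instance if and only if it is the bag of an extreme code.

(c) The bags of the extreme codes form a smallest 0-sufficient set. Hence

$$V(N,C)=\sum p(I,r)\,v(e,r),\qquad\text{whereas}\qquad W(N,C)=\sum p(I,r)\,p(e,r).$$

Both sums range over the integers $I,e\ge0$ and $1\le r\le C-1$ with $(C-1)I+Ce+r=N-1$.

**Proof** Part (a) combines lemmas 10, 11 and 17.

For (b), fix $\alpha$ and $r$. The time (9) is an affine function of the multiplicities of $\beta$, so its minimum is attained at a vertex of $K(|\beta|,r)$. With (a), this proves "only if".

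Now let $\beta$ be a vertex. Choose a vector $(c_1,\dots,c_r)$ whose inner product with the points of $K(|\beta|,r)$ is least at $\beta$ only. In (9), a part $b$ costs $P_{b+1}+t_{b+1}$. These $r$ costs depend on $t_2,\dots,t_{r+1}$ through a triangular matrix with 2 on the diagonal. So the instance of lemma 17 can be perturbed so as to add $\delta c_b$ to the cost of a part $b$, for every $b$. For small $\delta>0$ the instance remains strict, and $F(\alpha,\beta,r)$ is its only optimal regular bag.

For (c), we have just seen that the bags of extreme codes include an optimal one in every strict instance. By continuity, they do so in every instance.

Conversely, let $S$ be a finite 0-sufficient set, and let $F$ be the bag of an extreme code. By (b), $F$ is optimal throughout a non-empty open set of instances. Finitely many hyperplanes cannot cover an open set, so some schedule in $S$ has the same time function as $F$. Again by (b), different extreme codes have different time functions. So $S$ has at least as many members as there are extreme codes.

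The two formulae count the extreme codes and all codes, respectively. □

**Example 19 (Fifteen people)** Let $N=15$ and $C=3$. The sums have five terms.

| $(I,e,r)$ | $(0,4,2)$ | $(2,3,1)$ | $(3,2,2)$ | $(5,1,1)$ | $(6,0,2)$ |
|---|---|---|---|---|---|
| codes | 3 | 1 | 4 | 1 | 4 |
| extreme codes | 2 | 1 | 4 | 1 | 4 |

So twelve of the thirteen ordered bags are needed. The redundant one has $\beta=2+1+1$, which is the midpoint of $2+2$ and $1+1+1+1$.

To illustrate lemma 17, take $\alpha=1+2$, $|\beta|=2$ and $r=2$, with $\mu=(7,6,5,\tfrac72,2)$. After doubling, and before breaking ties, the crossing times are

$$2,\ 4,\ 7,\ 8,\ 12,\ 12,\ 20,\ 20,\ 20,\ 26,\ 26,\ 26,\ 32,\ 32,\ 32.$$

There are exactly two optimal regular bags, each of time 133. Both contain $\{13,14,15\}$, $\{10,11,12\}$, $\{7,8,9\}$, $\{1,5,6\}$, $\{1,2,4\}$ and $\{1,2,3\}$. One is completed by a second $\{1,2,3\}$, and the other by two copies of $\{1,2\}$. □

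## 4 Counting the Indispensable Bags

The two partitions of a code behave very differently. Every $\alpha$ is needed, but few $\beta$ are. The next lemma rests on Shlyk's observation that the sub-bags of a vertex have distinct sums (see [Shl18, theorem 1]).

**Lemma 20** If $q=\min(e,r)\ge1$, then $v(e,r)\le q^{1+6\log_2q}$.

**Proof** Suppose two different sub-bags of $\beta$ have the same sum. Replacing the first by the second, or the second by the first, gives two different partitions with midpoint $\beta$. So this does not happen when $\beta$ is a vertex.

All parts are at most $q$, and $a$ copies of $b$ have the same sum as $b$ copies of $a$. Hence at most one value occurs $q$ or more times in a vertex. Remove all copies of a most frequent value. What remains has sum less than $q^3$, so if it has $d$ distinct values then $2^d\le q^3$. The vertex is determined by the removed value and at most $3\log_2q$ pairs, each consisting of a value and a multiplicity below $q$. □

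To count the partitions $\alpha$, define

$$D(x)=\int_0^x\frac{s\,ds}{\exp(s)-1},\qquad L(x)=-\ln(1-\exp(-x)),\qquad \kappa=\max_{x>0}\frac{2D(x)+xL(x)}{(xD(x))^{1/3}}.$$

The quotient tends to 0 at both ends of the range, so the maximum is attained, say at $x_0$. Numerically, $x_0\approx0.54$ and $\kappa\approx2.23$. Put $u=x_0/\sqrt{D(x_0)}$.

We use the logarithmic form of Szekeres' formula [Sze53, Can97]: if $x>0$ is fixed, $n\to\infty$ and $k/\sqrt n\to x/\sqrt{D(x)}$, then

$$\ln p(n,k)\sim(2D(x)+xL(x))\sqrt{n/D(x)}.$$

**Lemma 21** For all $n\ge0$ and $k\ge1$, we have $\ln p(n,k)\le\kappa\,(nk)^{1/3}$. The two sides are asymptotically equal when $n\to\infty$ and $k/\sqrt n\to u$.

**Proof** The case $n=0$ is trivial. Otherwise choose $x$ with $x/\sqrt{D(x)}=k/\sqrt n$, which is possible by continuity, and put $\theta=x/k$. Then $n=D(x)/\theta^2$ and $nk=xD(x)/\theta^3$. So

$$
\begin{array}{cl}
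&\ln p(n,k)\\
\le&\quad\{\ \text{evaluate }\textstyle\prod_{j\le k}(1-z^j)^{-1}\text{ at }z=\exp(-\theta)\ \}\\
&n\theta+\sum_{j=1}^kL(j\theta)\\
\le&\quad\{\ L\text{ is decreasing, and }\int_0^xL=xL(x)+D(x)\ \}\\
&(2D(x)+xL(x))/\theta\\
\le&\quad\{\ \text{definition of }\kappa\ \}\\
&\kappa\,(nk)^{1/3}.
\end{array}
$$

The second claim is Szekeres' formula at $x_0$. □

**Theorem 22** For fixed $C\ge2$ and $N\to\infty$, we have $V(N,C)=\Theta(N^{C-1})$ and $W(N,C)=\Theta(N^{2C-3})$. Moreover,

$$\max_C\ln V(N,C)\sim\kappa N^{1/3},\qquad \max_C\ln W(N,C)\sim2^{2/3}\kappa N^{1/3}.$$

**Proof** In theorem 18(c), $e$ and $r$ are the quotient and remainder of $N-1-(C-1)I$ on division by $C$. So each sum has at most $N$ terms. Every $I$ with $0\le I\le(N-1)/(C-1)$ and $I\equiv-N\pmod C$ gives a term with $r=C-1$. Call these the *main* terms.

Let $C$ be fixed. Then $p(n,r)=\Theta((n+1)^{r-1})$, and $v(e,r)$ is bounded, by lemma 20. This gives the upper bounds. There are $\Theta(N)$ main terms in which both $I$ and $e$ are $\Theta(N)$, and they give the lower bounds.

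Now let $C$ vary. Every term has $Ir+er\le N$. By lemmas 20 and 21, a term of $V$ has logarithm at most $\kappa N^{1/3}+O(\log^2N)$. A term of $W$ has logarithm at most

$$\kappa\big((Ir)^{1/3}+(er)^{1/3}\big)\le2^{2/3}\kappa N^{1/3}.$$

For the lower bound on $V$, take $C\sim u^{2/3}N^{1/3}$ and a main term with $I\sim N/C$. For $W$, take $C\sim u^{2/3}(N/2)^{1/3}$ and a main term with $I\sim e\sim N/(2C)$. Such terms exist because $C=o(N/C)$. In both cases $r/\sqrt I\to u$, and the second claim of lemma 21 applies. □

## 5 Approximate Solutions

The instances of lemma 17 involve exponentially small differences between crossing times. They leave open the possibility that a very short list is nearly optimal in every instance. This section determines how long such a list must be. All implied constants are absolute.

### 5.1 Hiding Independent Choices

We apply the construction of section 3.2 with evenly spaced integer prices. The instance hides $d$ binary choices, and a schedule pays for each one that it gets wrong.

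**Lemma 23** Let $d\ge1$, $C=3d+1$ and $N=9d^3+3d^2+3d+1$. If $\varepsilon\le1/(1152\,d^3)$, then $V_\varepsilon(N,C)\ge\exp(d/8)$.

**Proof** For $z\in\{0,1\}^d$, let $\alpha_z$ have the parts $3j-2+z_j$ and $3j-z_j$, for $1\le j\le d$. Then $|\alpha_z|=3d^2+d$, and $(\alpha_z,\emptyset,C-1)$ is a code.

Apply the construction with $y_j=2(C+1-j)$ for $j\le C$, and $\mu_k=2(C-i_k)+1$. Call the result instance $z$. Its prices and times are integers. By lemma 15 and (14), the bag of the code takes time $\Lambda$. Hence

$$\mathrm{opt}=\Lambda\le N(2C+1)\le144\,d^4.$$

Let $x_j$ be the leader of the slower of the two outer trips that correspond to index $j$. That trip has $3j-2+z_j$ nomads. The sum of each pair of parts is independent of $z$, so by (8) the person $x_j$ is independent of $z$. In each instance, $x_1,\dots,x_d$ have distinct prices.

Fix any schedule. For each $j$, select the first forward trip containing $x_j$, and let $g_j$ be the number of people from $\{1..C\}$ in it. Call $j$ *wrong* for $z$ if $g_j\ne3j-2+z_j$.

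We claim that a trip $T$ selected for $\ell\ge1$ wrong indices has slack at least $\ell/2$. Let its leader lie in $B_k$. All terms of (16) are non-negative integers.

If $\ell\ge2$, at least $\ell-1$ of the people $x_j$ in $T$ have a price other than $\mu_k$. So $\sigma(T)\ge\ell-1\ge\ell/2$.

If $\ell=1$, let $j$ be the wrong index and suppose that $\sigma(T)=0$. Then $x_j$ has price $\mu_k$, so $i_k=3j-2+z_j$. The prices of persons $1..C$ are even and $\mu_k$ is odd, so (16) also gives $T\cap\{1..C\}=\{1..i_k\}$. Thus $j$ is not wrong, a contradiction. Hence $\sigma(T)\ge1$, and the claim holds.

By lemma 13, the schedule's time exceeds $\mathrm{opt}$ by at least half the number of wrong indices. Since $\varepsilon\cdot\mathrm{opt}\le d/8$, it is within a factor $1+\varepsilon$ only if at most $d/4$ indices are wrong.

For uniformly random $z$, the indices are wrong independently, each with probability at least $1/2$. By Hoeffding's inequality, at most $d/4$ are wrong with probability at most $\exp(-d/8)$. So at least $\exp(d/8)$ schedules are needed to serve every $z$. □

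### 5.2 Wide Bridges with Many Trips

We turn to the upper bound. Let $q\ge2$ be a power of two. We aim at a relative error $O(q^{-3})$ with $\exp(O(q))$ bags.

Put $M=\lfloor(N-1)/C\rfloor$. By (7), every code satisfies $Cm+r\ge N-1\ge(C-1)m$. Its $m$ outer trips each take at least $t_C$. Hence

$$M\le m\le4M\qquad\text{and}\qquad \mathrm{opt}\ge M\,t_C. \tag{24}$$

When both $C$ and $M$ are large, one bag is enough.

**Lemma 25** If $\min(C,M)>q^6$, there is a bag whose time is at most $(1+6q^{-3})\,\mathrm{opt}$ in every instance.

**Proof** Put $e=q^3$. Since $Ce<N-1$, there is a code with $|\beta|=e$ in which all parts of $\alpha$ and $\beta$ equal 1. Let $F$ be its bag. The first $e$ outer trips have $C$ settlers each, and the others have $C-1$.

For $0\le a<N$, let $h(a)=\lceil(N-\max(a,C))/C\rceil$. Note that $h(C)=M$. Every ordered bag has at least $h(a)$ outer trips whose leader exceeds $a$, and at least $M$ returns. Since $t_j=\sum_{a<j}w_a$, it follows that

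$$\mathrm{opt}\ge\sum_ah(a)w_a+Mt_1.$$

Count the outer trips of $F$ whose leader exceeds $a$. If $h(a)\le e$, there are $h(a)$ of them. Otherwise there are at most $h(a)\,C/(C-1)+1$. In both cases, the number is at most $(1+2q^{-3})h(a)$. In particular, $|\alpha|\le m\le(1+2q^{-3})M$. By (9),

$$\mathrm{time}(F)\le(1+2q^{-3})\,\mathrm{opt}+(3e+1)t_C.$$

By (24), the last term is at most $4q^{-3}\,\mathrm{opt}$. □

### 5.3 Rounding Partitions

In the remaining case we round the partition $\alpha$ of an optimal code, first its sum and then its shape. No outer leader may become slower in the process, because the jump from one person's time to the next can be arbitrarily large.

**Lemma 26** Let $(\alpha,\beta,r)$ be a code, and let $\ell$ be a natural number with $\ell C\le|\alpha|$. There is a code $(\alpha',\beta',r)$ with $|\alpha'|=|\alpha|-\ell C$, in which no part of $\alpha'$ exceeds the largest part of $\alpha$, and whose time is greater by at most $3\ell C\,t_C$.

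**Proof** Reduce a smallest part of $\alpha$ by one, $\ell C$ times, dropping parts that reach zero. Add $\ell(C-1)$ parts equal to 1 to $\beta$. This preserves (7) and reduces $m$ by $\ell$.

Let $I_k=i_1+\dots+i_k$. The corresponding sum for the new code is $\max(0,I_{k+\ell}-\ell C)$, which is at most $I_k$. So by (8) none of the remaining leaders $n_k$ increases. The only increase in (9) comes from the new parts of $\beta$, each of which costs $t_1+2t_2\le3t_C$. □

The shape can be rounded because an optimal trip with many nomads forces most of them to have nearly equal times. Call an instance *$A$-flat* if

$$t_{A-j+1}-t_j\le2t_C/j\qquad\text{for }1\le j<A.$$

**Lemma 27** If $F(\alpha,\beta,r)$ is optimal and $A$ is the largest part of $\alpha$, then the instance is $A$-flat.

**Proof** Let $1\le j<A$. Remove persons $A-j+1..A$ from $T_m$, and add a trip $\{1..j+1\}$. The bag remains regular. The change in time is non-negative, and equals

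$$P_{j+1}+t_{j+1}-(P_A-P_{A-j})\ \le\ jt_j+2t_C-jt_{A-j+1}.\qquad\square$$

The next lemma divides the partitions into classes and represents each class by its join in the dominance lattice [Bry73]. To count the classes, we use Bronshtein's theorem [Bro76, theorem 6] in the following form. For $0<\eta\le1$, the convex 1-Lipschitz functions from $[0,1]$ to $[0,1]$ can be divided into $\exp(O(\eta^{-1/2}))$ classes, each of diameter at most $\eta$ in the uniform norm. As in [GS13], we apply it on several intervals with different tolerances.

**Lemma 28** For all natural numbers $I$ and $A$, there is a set $\mathcal A(I,A)$ of at most $\exp(O(q))$ partitions of $I$, with parts at most $A$, that has the following property. Let $(\alpha,\beta,r)$ be a code with $|\alpha|=I$, with $A\le r$, and with all parts of $\alpha$ at most $A$. Then there is an $\alpha^*\in\mathcal A(I,A)$ such that, in every $A$-flat instance,

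$$\mathrm{time}(F(\alpha^*,\beta,r))\le\mathrm{time}(F(\alpha,\beta,r))+O(q^{-3})\,I\,t_C.$$

**Proof** We may assume that $I\ge1$. For $a\ge0$, let $R_\alpha(a)=\sum_{i\in\alpha}\max(i-a,0)$. This function is convex and non-increasing, and it governs both ways in which $\alpha$ enters (9):

- $\sum_{i\in\alpha}P_i=\sum_{a=0}^{A-1}w_aR_\alpha(a)$.
- The sum of the $\ell$ largest of $i_1,\dots,i_m$ is $\min_{a\in\mathbb N}(\ell a+R_\alpha(a))$. The minimum is attained when $a$ is the $\ell$-th largest.

*Representing a class.* Take any non-empty class of partitions of $I$ with parts at most $A$. On the natural numbers, the pointwise maximum $R$ of their functions is integer-valued and convex. It equals $I$ at 0 and vanishes from $A$ onwards. So its second differences are the multiplicities of a partition $\alpha^*$ of $I$, with parts at most $A$ and $R_{\alpha^*}=R$.

Let $\alpha$ belong to the class. By the second property, replacing $\alpha$ by $\alpha^*$ increases no sum $i_1+\dots+i_k$, and hence no leader (8). By the first, the time increases by at most

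$$\sum_{a=1}^{A-1}w_a\,(R(a)-R_\alpha(a)).$$

*Choosing the tolerances.* For $1\le a<A$, let the *scale* of $a$ be the power of two $j$ with $j\le\min(a,A-a)<2j$. In an $A$-flat instance, the points of any scale $j$ that occurs have total weight at most

$$w_j+\dots+w_{A-j}=t_{A-j+1}-t_j\le2t_C/j.$$

Put

$$\eta_j=j^2/q^4\quad(j\le q),\qquad\eta_j=(j/q)^{1/2}/q^2\quad(j>q).$$

Summing over powers of two gives $\sum_j\eta_j/j=O(q^{-3})$. It therefore suffices to form $\exp(O(q))$ classes within which $\varphi=R_\alpha/I$ varies by at most $\eta_j$ at each point of scale $j$.

*Counting the classes.* The points of scale $j$ lie in at most two integer intervals $[a,a+j]$ with $a\ge j$. At most $I/j$ parts exceed $j$. So on such an interval $\varphi$ is convex, with values in $[0,1]$ and slopes in $[-1/j,0]$. We classify $\varphi$ on each interval separately and take the common refinement.

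Suppose $j>q$. If $\eta_j\ge1$, one class is enough. Otherwise rescale the interval to $[0,1]$. By Bronshtein's theorem, the logarithm of the number of classes is $O(\eta_j^{-1/2})=O(q\,(q/j)^{1/4})$. These bounds sum to $O(q)$.

Suppose $j\le q$. Classify $\varphi$ by the values of $\lfloor\varphi/\eta_j\rfloor$ at the $j+1$ integers of the interval. The first two values can be chosen in at most $(q^4+1)^2$ ways. By convexity, each of the $j-1$ second differences is at least $-1$. By the bound on the slopes, their sum is at most $q^4/j^3+1$. So the second differences can be chosen in at most

$$\binom{q^4/j^3+2j}{j}\le(9q^4/j^4)^j$$

ways. The logarithm of the number of classes is thus at most $2\ln(q^4+1)+j\ln(9q^4/j^4)$. Over the powers of two $j\le q$, these bounds also sum to $O(q)$. □

**Theorem 29** As $\varepsilon\to0$,

$$\max_{2\le C<N}V_\varepsilon(N,C)=\exp\big(\Theta(\varepsilon^{-1/3})\big),$$

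where the maximum is over both $N$ and $C$.

**Proof** For the lower bound, apply lemma 23 with $d=\lfloor(1152\,\varepsilon)^{-1/3}\rfloor$.

For the upper bound, lemma 25 allows us to assume that $\min(C,M)\le q^6$. Put $Q=\lceil M/(Cq^3)\rceil$. Call $I\in\{0..4M\}$ *round* if $Q$ divides $\lfloor I/C\rfloor$. The number of round values is at most $4M+1$, and also at most $C(4q^3+1)$. It is therefore $q^{O(1)}$.

Let $S$ consist of the bags of all extreme codes $(\alpha^*,\beta,r)$ in which $I=|\alpha^*|$ is round and $\alpha^*\in\mathcal A(I,A)$ for some $A\le\min(C,4M)$. There are $q^{O(1)}$ choices of $I$ and $A$, and $\exp(O(q))$ choices of $\alpha^*$. The value $I$ determines $e=|\beta|$ and $r$, and $\min(e,r)\le4q^6$. By lemma 20, there are $\exp(O(\log^2q))$ choices of $\beta$. Hence $|S|\le\exp(O(q))$.

Given an instance, take an optimal code $(\alpha,\beta,r)$. Let $A$ be the largest part of $\alpha$, or 0 if $\alpha$ is empty. Then $A\le\min(r,4M)$, and the instance is $A$-flat by lemma 27. We make three changes.

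1. Apply lemma 26 with $\ell=\lfloor|\alpha|/C\rfloor\bmod Q$. The sum of the first partition becomes round. Since $\ell C\le M/q^3$, the cost is at most $3q^{-3}Mt_C$.
2. Apply lemma 28 to the new code. By (24), the cost is $O(q^{-3})Mt_C$.
3. Replace the second partition by a vertex that minimises (9). This does not increase the time.

The resulting bag is in $S$. By (24), its time is at most $(1+O(q^{-3}))\,\mathrm{opt}$. A suitable power of two $q=\Theta(\varepsilon^{-1/3})$ completes the proof. □

## 6 Conclusion

The theorem of Backhouse and Truong is exact in one sense. With distinct positive crossing times, the ordered bags are precisely the regular bags that can be optimal. If only one optimal bag is wanted, a single further reduction is possible: the second partition may be restricted to the vertices of its polytope. For fixed capacity this saves a factor $\Theta(N^{C-2})$. No search space that is independent of the times is smaller.

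Theorem 22 also shows why the capacity-2 solution has no direct analogue. A conditional statement that chooses among explicit schedules needs $V(N,C)$ branches. This is already quadratic in $N$ for capacity 3, and is superpolynomial for suitable capacities of order $N^{1/3}$. Our bounds concern the number of candidates. They do not rule out faster algorithms that search the candidates implicitly, as dynamic programming does.

For exact solutions we have found the constant in the exponent. For approximate solutions we have found only its order. We do not know whether $\varepsilon^{1/3}\ln\max_{N,C}V_\varepsilon(N,C)$ tends to a limit.
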